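\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage,hyperref}

\newcommand{\np}{{\rm NP}}
\newcommand{\conp}{{\rm coNP}}
\newcommand{\problem}[3]{\begin{center}\fbox{\begin{tabular}{lp{10.5cm}}
{\small PROBLEM} : & #1\\ {\small INPUT} : & #2\\ {\small OUTPUT} : & #3
\end{tabular}}\end{center}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Minimum Sufficient Reasons for $k$-Nearest Neighbors:\\
One Reduction for All Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barcel\'o, Kozachinskiy, Romero, Subercaseaux and Verschae proved that finding a
\emph{minimum sufficient reason} for a $k$-Nearest Neighbor classification is
\np-hard for every odd $k$, over Boolean vectors with the Hamming distance and over
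real vectors with any $\ell_p$-distance. Their proof has three cases, one of which
passes through the second level of the polynomial hierarchy. We prove the whole
theorem with a single reduction from Vertex Cover. It produces the same Boolean
dataset for every distance, and its correctness follows in two paragraphs from the
definition of the classifier. Independently of this proof, we give short reductions
for the other lower bounds of their paper. One of these settles a case they left
open: under the $\ell_1$-distance, the minimum sufficient reason problem is
$\Sigma_2^p$-complete for every odd $k\geq 3$.
\end{abstract}

\section{Introduction}

\paragraph{Nearest Neighbor classification.}
A $k$-Nearest Neighbor ($k$-NN) classifier stores positive and negative examples,
and labels an input by a vote among the $k$ examples closest to it. Listing the
voters tells us which data caused a decision. It does not tell us which features of
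the input mattered.

\paragraph{Formal explainability.}
The second question is captured by \emph{sufficient reasons}~\cite{SCD}: sets of
features whose values force the decision, however the other features are changed.
Small ones are the most useful. Barcel\'o et al.~\cite{BKRSV} determined the
complexity of this and related explanation tasks for $k$-NN. Their leading result,
and the only theorem there that covers all their settings, is that minimizing the
size of a sufficient reason is \np-hard for every odd $k$, under the Hamming distance
and under every $\ell_p$-distance~\cite[Theorem~1]{BKRSV}. (Theorem numbers refer to
the full version of that paper.)

\paragraph{Why is general $k$ an obstacle?}
For $k=1$ and the Hamming distance, \cite{BKRSV} gives a short reduction from Vertex
Cover. Each edge $\{u,v\}$ becomes a negative example, accompanied by two positive
\emph{guards} $\{u\}$ and $\{v\}$; here sets stand for their indicator vectors. For
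larger $k$, an uncovered edge needs several negative examples to win the vote. Each of
them then needs a guard of its own, and all these vectors must be distinct.

\begin{example}
Take $k=3$ and a graph with one edge $uv$. With the three examples above, the
classifier is constantly positive and the edge goes unnoticed. Now introduce features
$e_1,e_2,e_3$, and use instead the negative examples $\{e_i,u,v\}$ and the positive
examples $\{e_i,u\}$ and $\{e_i,v\}$. The input $\{u,v\}$ receives three negative
votes. In contrast, an input with value $0$ at $u$ is closer to $\{e_i,v\}$ than to
$\{e_i,u,v\}$ for each $i$, whatever its other values, so it is classified
positively. \qed
\end{example}

\noindent Our proof applies this example to every edge of the graph.

\paragraph{Context.}
The proof in~\cite{BKRSV} adds two arguments to the one for $k=1$. Over the reals, it
makes perturbed copies of the examples and estimates their $\ell_p$-distances. Over
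the Boolean cube, where small perturbations do not exist, it deduces the case
$k\geq3$ from $\Sigma_2^p$-hardness (Theorem~8 there). That result rests on a
different construction (Theorem~7), an auxiliary quantified version of Vertex Cover
(Theorem~9), and a theorem of Rutenburg~\cite{Rut}. We know of no other proof. The
result is recorded in the survey of Artelt, Olsen and Tierney~\cite{AOT}. The
conference version of~\cite{BKRSV} is also among the papers in the Lean study of
Senellart and Gnatenko~\cite{SG}, whose generated proof files we have not examined.

We take the choice of Vertex Cover and the guard argument from~\cite{BKRSV}. That
paper also separates equal examples by appending unit vectors, in the proof of its
Theorem~5. There the new features are frozen, because they belong to the set being
checked. This is not available when the set is what we are looking for. Our
observation is that nothing has to be frozen if each negative example \emph{shares}
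its new feature with its guards.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove \cite[Theorem~1]{BKRSV} in full by one reduction, with no distinction
of cases on $k$ or on the distance, and no numerical estimates. The only outside fact
used is the \np-hardness of Vertex Cover. The same argument rules out constant-factor
approximation, which partly answers a question in~\cite{BKRSV}.

\item Our proof bypasses $\Sigma_2^p$-hardness, so we recover that result separately
by a short reduction. It works for the $\ell_1$-distance as well, where the exact
complexity was left open in~\cite{BKRSV}. We also give short proofs of that paper's
lower bounds for counterfactual explanations.
\end{itemize}

\paragraph{Organization of the paper.}
Sections~\ref{sec:def} and~\ref{sec:problems} fix the terminology.
Section~\ref{sec:msr} contains the entire proof of the main theorem.
Section~\ref{sec:further} treats the other lower bounds, and
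Section~\ref{sec:final} concludes.

\section{Definitions}\label{sec:def}

\paragraph{Basics.}
The components of a vector may be indexed by any finite set, and $\bar z[i]$ is the
value of $\bar z$ at component $i$. For a set $Y$ of components, $\bar 1_Y$ is the
vector with value $1$ on $Y$ and $0$ elsewhere. The all-zero and all-one vectors are
$\bar 0$ and $\bar 1$.

\paragraph{Metric spaces.}
Following~\cite{BKRSV}, a setting $(M,D)$ is either the \emph{discrete} one,
$(\{0,1\},D_H)$, of Boolean vectors with the Hamming distance, or a \emph{continuous}
one, $(\mathbb R,D_p)$, of real vectors with the $\ell_p$-distance for an integer
$p\geq1$. In each case the distance $d(\bar y,\bar z)$ is a strictly increasing
function of $\sum_i|\bar y[i]-\bar z[i]|^p$, with $p=1$ for the Hamming distance.
Two properties follow at once.
\begin{itemize}
\item[(D1)] If $\bar a$ and $\bar b$ differ exactly in component $i$, and
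$\bar z[i]=\bar a[i]$, then $d(\bar z,\bar a)<d(\bar z,\bar b)$.
\item[(D2)] The distance between two Boolean vectors is a strictly increasing function
of the number of components in which they differ.
\end{itemize}

\paragraph{Nearest neighbor classification.}
Throughout, $k=2r-1$ is a positive odd integer. Let $S^+,S^-\subseteq M^n$ be disjoint
finite sets of \emph{positive} and \emph{negative examples}, at least $k$ in total. A
\emph{neighborhood} of $\bar z\in M^n$ is a set $T$ of $k$ examples such that any
example strictly closer to $\bar z$ than some member of $T$ is also in $T$. The
classifier $f=f^k_{S^+,S^-}$ has $f(\bar z)=1$ if some neighborhood of $\bar z$ has a
positive majority, and $f(\bar z)=0$ otherwise. This is the tie-breaking rule
of~\cite{BKRSV}.

The next statement rephrases \cite[Proposition~1]{BKRSV}. We need it only in
Section~\ref{sec:further}.

\begin{proposition}\label{prop:rth}
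Suppose that $|S^+|,|S^-|\geq r$. Then $f(\bar z)=0$ if and only if the $r$th closest
negative example is strictly closer to $\bar z$ than the $r$th closest positive
example.
\end{proposition}

\begin{proof}
Sort the examples by distance to $\bar z$, with positive ones first in case of a tie.
The first $k$ form a neighborhood with as many positive examples as possible. Since
$k=2r-1$, its majority label is the first label to occur $r$ times in the list.
\end{proof}

\section{Problems}\label{sec:problems}

All numbers in an input are rational and written in binary.

\paragraph{Abductive explanations.}
A set $X$ of components is a \emph{sufficient reason} for $\bar x$ if
$f(\bar z)=f(\bar x)$ for all $\bar z\in M^n$ that agree with $\bar x$ on $X$. Our
main problem is the following.

\problem{{\sc $k$-Minimum Sufficient Reason}$(M,D)$}
{Examples $S^+,S^-\subseteq M^n$, a vector $\bar x\in M^n$, and an integer $\ell\geq1$}
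{{\sc Yes}, if $\bar x$ has a sufficient reason with at most $\ell$ components}

\noindent In {\sc $k$-Check Sufficient Reason}$(M,D)$, a set $X$ is given in place of
$\ell$, and we ask whether it is a sufficient reason for $\bar x$.

\paragraph{Counterfactual explanations.}
A \emph{counterfactual} for $\bar x$ is any $\bar z\in M^n$ with
$f(\bar z)\neq f(\bar x)$.

\problem{{\sc $k$-Counterfactual Explanation}$(M,D)$}
{Examples $S^+,S^-\subseteq M^n$, a vector $\bar x\in M^n$, and a rational $\ell>0$}
{{\sc Yes}, if $\bar x$ has a counterfactual within distance $\ell$}

\section{Minimum Sufficient Reasons}\label{sec:msr}

We now prove the main theorem, in all settings at once.

\begin{theorem}[{\cite[Theorem~1]{BKRSV}}]\label{thm:main}
For every fixed odd $k\geq1$, the following problems are \np-hard under
polynomial-time many-one reductions:
\begin{enumerate}
\item {\sc $k$-Minimum Sufficient Reason}$(\{0,1\},D_H)$;
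\item {\sc $k$-Minimum Sufficient Reason}$(\mathbb R,D_p)$, for every integer
$p\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from Vertex Cover~\cite{Karp}: given a graph with at least one edge and an
integer $\ell\geq1$, is there a set of at most $\ell$ vertices that meets every edge?

Replace each edge by $k$ parallel edges, and call the resulting multigraph $(V,E)$.
This does not change the vertex covers. Use one component for each element of the
disjoint union $V\cup E$, and identify a set of components with its indicator vector.
Keep the bound $\ell$, and let
\[
\bar x=\bar 0,\qquad
S^-=\bigl\{\{e,u,v\} \mid e\in E\text{ joins }u\text{ and }v\bigr\},\qquad
S^+=\bigl\{\{e,v\} \mid v\text{ is an endpoint of }e\in E\bigr\}.
\]
This takes polynomial time. It suffices to show that \emph{a set $X\subseteq V\cup E$
is a sufficient reason for $\bar x$ if and only if it contains a vertex cover}.

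Suppose that $X$ contains a vertex cover, and let $\bar z$ be any vector that is zero
on $X$. Write each negative example as $\{e,u,v\}$ with $u\in X$, and call $\{e,v\}$
its guard. By (D1), the guard is strictly closer to $\bar z$, so a neighborhood of
$\bar z$ that contains a negative example also contains its guard. Different negative
examples have different edges $e$, and hence different guards. Thus at least half of
each neighborhood is positive, and since $k$ is odd, $f(\bar z)=1$. So $X$ is a
sufficient reason. Taking $X=V$ also shows that $f(\bar x)=1$.

Suppose instead that $X$ misses two adjacent vertices $u$ and $v$. Then
$\bar z=\{u,v\}$ agrees with $\bar x$ on $X$. The $k$ negative examples $\{e,u,v\}$
with $e$ joining $u$ and $v$ differ from $\bar z$ in one component. Every other
example differs from $\bar z$ in at least two, as it contains an edge and lacks $u$ or
$v$. By (D2), those $k$ negative examples form the only neighborhood of $\bar z$.
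Hence $f(\bar z)=0$, and $X$ is not a sufficient reason.
\end{proof}

The proof does not depend on how ties are broken. Nor does it depend on edges having
two endpoints, so we may start from Hitting Set instead, as is common for other
classifiers (see, e.g., \cite{OPRS}).

\begin{corollary}\label{cor:approx}
Fix an odd $k\geq1$ and any setting in Theorem~\ref{thm:main}. Unless ${\rm P}=\np$,
no polynomial-time algorithm finds a sufficient reason whose size is within a constant
factor of the minimum.
\end{corollary}

\begin{proof}
Given a nonempty family of nonempty subsets of $V$, it is \np-hard to approximate the
smallest set meeting all of them within any constant factor~\cite{BGLR}. We may assume
that no member contains another. For each member $F$, create $k$ new components. Each
such component $e$ gives the negative example $\{e\}\cup F$ and the positive examples
$\{e\}\cup(F\setminus\{u\})$ for $u\in F$. Let $\bar x=\bar 0$. If $X$ meets every
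member, the guard argument applies unchanged. If $X$ misses $F$, take $\bar z=F$. The
$k$ negative examples of $F$ are the only examples whose restriction to $V$ is $F$, so
they form the only neighborhood of $\bar z$. Thus $X$ is a sufficient reason exactly
when $X\cap V$ meets every member.
\end{proof}

\section{Further Complexity Results}\label{sec:further}

The remaining lower bounds of~\cite{BKRSV} also become short once examples are
separated by new components that are left free. For the Hamming and
$\ell_1$-distances, the effect of such components can be described exactly. Given
finite nonempty sets $A,C\subseteq M^n$, not necessarily disjoint, call
$\bar y\in M^n$ \emph{feasible} if
\[
d(\bar y,\bar a)-d(\bar y,\bar c)<2\qquad\text{for all }\bar a\in A,\ \bar c\in C.
\]

\begin{lemma}\label{lem:tags}
Consider $(\{0,1\},D_H)$ or $(\mathbb R,D_1)$. Given $A$ and $C$ with $|A|\leq r$, and
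an infeasible $\bar x\in M^n$, one can construct in polynomial time examples $S^+,S^-$
and an extension $\bar x'$ of $\bar x$ such that $|S^-|=r$, $|S^+|=r|C|$, and:
\begin{enumerate}
\item[(a)] $X$ is a sufficient reason for $\bar x'$ if and only if no feasible vector
agrees with $\bar x$ on $X\cap\{1,\dots,n\}$;
\item[(b)] $\bar x'$ has a counterfactual within distance $\ell$ if and only if some
feasible vector is within distance $\ell$ of $\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Make $r$ negative examples from $A$, using each member at least once, and make $r$
positive copies of each member of $C$. Append to each example a different standard
unit vector, its \emph{tag}. Let $\bar w$ be the sum of the $r$ negative tags, and put
$\bar x'=(\bar x,\bar w)$.

The vector $\bar w$ is at distance $r-1$ from each negative tag and $r+1$ from each
positive tag. So if $\bar y$ is feasible, every negative example is strictly closer to
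$(\bar y,\bar w)$ than every positive one, and $f(\bar y,\bar w)=0$.

Conversely, suppose that $f(\bar y,\bar w')=0$ for some $\bar w'$, and let
$\bar a\in A$ and $\bar c\in C$. By Proposition~\ref{prop:rth}, every negative example
is strictly closer to $(\bar y,\bar w')$ than the farthest of the $r$ copies of
$\bar c$. Hence there are tags $\bar s,\bar t$ with
\[
d(\bar y,\bar a)-d(\bar y,\bar c)\ <\ d(\bar w',\bar t)-d(\bar w',\bar s)
\ \leq\ d(\bar s,\bar t)\ =\ 2,
\]
and $\bar y$ is feasible.

In particular $f(\bar x')=1$. Every counterfactual for $\bar x'$ therefore projects to
a feasible vector, and every feasible vector extends to a counterfactual that agrees
with $\bar x'$ on the new components. This gives (a) and (b).
\end{proof}

\paragraph{Abductive explanations for $k\geq3$.}
The next theorem contains Theorems~5, 7 and~8 of~\cite{BKRSV}. The
$\Sigma_2^p$-hardness for $\ell_1$ is, to our knowledge, new. As in~\cite{BKRSV}, we
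start from {\sc Independent Set Interdiction}: given a graph $G=(V,E)$ and positive
integers $\ell,q\leq|V|$, is there a set of at most $\ell$ vertices that meets every
independent set of size $q$? This problem is $\Sigma_2^p$-complete (\cite{Rut}; see
also \cite[Theorem~6]{GW}). The idea of placing one class at two opposite corners of a
cube also comes from~\cite{BKRSV}.

\begin{theorem}\label{thm:sigma}
For every fixed odd $k\geq3$, in both $(\{0,1\},D_H)$ and $(\mathbb R,D_1)$, the
problem {\sc $k$-Minimum Sufficient Reason} is $\Sigma_2^p$-complete, and
{\sc $k$-Check Sufficient Reason} is \conp-complete. Deciding whether a given set is
an inclusion-minimal sufficient reason is \conp-hard.
\end{theorem}

\begin{proof}
Given $G$ and $q$, add a set $P$ of $|V|$ isolated vertices, and then $2q$ vertices
adjacent to all others. The resulting graph $H$ has $2m$ vertices, where $m=|V|+q$.
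These vertices are our components. Let $L=1$ for the Hamming distance and $L=3$ for
$\ell_1$, and set
\[
A=\{\bar 0,\ L\bar 1\},\qquad
C=\{(L-1)\bar 1\}\cup\{L\bar 1_e\mid e\text{ is an edge of }H\},\qquad
\bar x=L\bar 1_P .
\]
We need two properties.
\begin{enumerate}
\item \emph{If $J$ is independent in $H$ and $|J|=m$, then $L\bar 1_J$ is feasible.}
Indeed, this vector is at distance $Lm$ from each of $\bar 0$, $L\bar 1$ and
$(L-1)\bar 1$, and at distance $L(m+2-2|J\cap e|)\geq Lm$ from $L\bar 1_e$.

\item \emph{If $\bar y$ is feasible, then $J=\{v\mid \bar y[v]>L-1\}$ is independent
in $H$ and $|J|\geq m$.} In both settings, each $v\in J$ satisfies
$|\bar y[v]|-|\bar y[v]-L|\geq1$. An edge $e\subseteq J$ would thus give
$d(\bar y,\bar 0)-d(\bar y,L\bar 1_e)\geq2$, which is excluded. Moreover,
$|\bar y[v]-L|-|\bar y[v]-(L-1)|$ equals $1$ for $v\notin J$ and is at least $-1$ for
$v\in J$. Therefore
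\[
2\ >\ d(\bar y,L\bar 1)-d(\bar y,(L-1)\bar 1)\ \geq\ 2m-2|J|,
\]
and so $|J|\geq m$.
\end{enumerate}
By (2), $\bar x$ is infeasible, as $|P|<m$. Since $|A|=2\leq r$, we can apply
Lemma~\ref{lem:tags}.

If $X$ misses an independent set $I$ of size $q$ in $G$, then $L\bar 1_{I\cup P}$ is
feasible by (1), and it differs from $\bar x$ only outside $X$. Conversely, suppose
that a feasible $\bar y$ differs from $\bar x$ only outside $X$. The independent set
$J$ in (2) has at least $m\geq2$ elements, so it avoids the last $2q$ vertices, and
$|J\cap V|\geq m-|P|=q$. On $J\cap V$ the vector $\bar y$ is positive while $\bar x$
is zero, so $X$ misses $J\cap V$. By Lemma~\ref{lem:tags}(a), \emph{$X$ is a
sufficient reason for $\bar x'$ exactly when it meets every independent set of size
$q$ in $G$}.

This proves $\Sigma_2^p$-hardness. It also shows that $\emptyset$ is a sufficient
reason, and then a minimal one, exactly when $G$ has no independent set of size $q$.
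Both \conp-hardness claims follow~\cite{Karp}.

For the upper bounds, it is enough to certify in \np\ that a set $X$ is not a
sufficient reason. In the discrete setting, guess a counterfactual $\bar z$ that
agrees with $\bar x$ on $X$. For $\ell_1$, guess instead the signs of
$\bar z[i]-\bar s[i]$ and of $d(\bar z,\bar s)-d(\bar z,\bar t)$, for all components
$i$ and examples $\bar s,\bar t$. The former make all these distances affine in
$\bar z$, and the latter determine $f(\bar z)$, which we check to be different from
$f(\bar x)$. A vector that realizes the signs and agrees with $\bar x$ on $X$ is a
solution to a system of linear equations and strict linear inequalities. Its existence
is decidable in polynomial time by linear programming~\cite{Sch}.
\end{proof}

\paragraph{Counterfactual explanations for the Hamming and $\ell_1$-distances.}
Part (b) of the lemma gives the lower bounds in Theorems~6 and~4 of~\cite{BKRSV}. We
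start from the same two problems as that paper, but need no intermediate ones.

\begin{theorem}\label{thm:cf}
For every fixed odd $k\geq1$, {\sc $k$-Counterfactual Explanation} is \np-hard in
$(\{0,1\},D_H)$ and in $(\mathbb R,D_1)$. In the latter setting this holds even when
$|S^+|=|S^-|=(k+1)/2$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:tags}(b) with $A=\{\bar 0\}$. In the discrete setting, take a
Vertex Cover instance with graph $(V,E)$, $E\neq\emptyset$, and bound $\ell$. Put
$C=\{\bar 1_e\mid e\in E\}$ and $\bar x=\bar 1$. For an edge $e=\{u,v\}$ we have
$d(\bar y,\bar 0)-d(\bar y,\bar 1_e)=2(\bar y[u]+\bar y[v]-1)$. So $\bar y$ is
feasible exactly when its zeros form a vertex cover, and $d(\bar x,\bar y)$ counts
those zeros.

For $\ell_1$ we reduce from Partition~\cite{Karp}: given positive integers
$B,c_1,\dots,c_n$ with $\sum_ic_i=2B$, is there a set $T$ whose weight
$c(T)=\sum_{i\in T}c_i$ is $B$? Let $\bar c=(c_1,\dots,c_n)$, and put $C=\{\bar c\}$,
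$\bar x=(B+1)\bar c$ and $\ell=B(B+1)$. Component $i$ contributes $c_i$ to
$d(\bar y,\bar 0)-d(\bar y,\bar c)$ if $\bar y[i]\geq c_i$. Otherwise it contributes
at least $-c_i$, with equality when $\bar y[i]=0$. Hence $\bar x$ is infeasible, and
if $c(T)=B$, then setting $\bar x$ to zero on $T$ gives a feasible vector at distance
$\ell$. Conversely, let $\bar y$ be feasible with $d(\bar x,\bar y)\leq\ell$, and let
$T=\{i\mid\bar y[i]<c_i\}$. Feasibility gives $2B-2c(T)<2$, so $c(T)\geq B$. Each
$i\in T$ contributes more than $Bc_i$ to $d(\bar x,\bar y)$, so $c(T)<B+1$.
\end{proof}

\paragraph{Counterfactual explanations for the $\ell_2$-distance.}
The last lower bound is that of \cite[Theorem~3]{BKRSV}. We keep its source problem
and its Cauchy--Schwarz step. Using unit vectors as the negative examples lets us drop
its graph embedding and its perturbation argument.

\begin{theorem}\label{thm:w1}
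{\sc $k$-Counterfactual Explanation}$(\mathbb R,D_2)$ is {\rm W[1]}-hard with
parameter $k$, and \np-hard when $k$ is part of the input.
\end{theorem}

\begin{proof}
Deciding whether a regular graph $(V,E)$ has a clique of size $r$ is \np-hard, and
W[1]-hard with parameter $r$; both follow from the polynomial-time reduction in
\cite[Theorem~13.4]{Cyg}. We may assume that $r\leq|V|$ and that the degree $\Delta$
is at least $2$. Let $k=2r-1$. The components are the edges and $r$ new elements. The
negative examples are the unit vectors of the new components. For each vertex $v$, the
indicator vector $\bar a_v$ of its incident edges is a positive example. Let
$\bar x=\bar 0$. As $\Delta\geq2$, the examples are distinct and $f(\bar x)=0$.

By Proposition~\ref{prop:rth}, $f(\bar y)=1$ exactly when there are $\bar t\in S^-$
and a set $K$ of $r$ vertices with $\|\bar y-\bar a_v\|\leq\|\bar y-\bar t\|$ for all
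$v\in K$. With $h=(\Delta-1)/2$, these inequalities read
\begin{equation}\label{eq:half}
\langle\bar y,\bar a_v-\bar t\rangle\geq h\qquad(v\in K).
\end{equation}
Put $\bar s=\sum_{v\in K}(\bar a_v-\bar t)$ and $Q=r(\Delta+2r-1)$. If $v\in K$ has
$\delta_v$ neighbors in $K$, then
$\langle\bar s,\bar a_v-\bar t\rangle=\Delta+r+\delta_v$.

If $K$ is a clique, all these products equal $Q/r$, and $\|\bar s\|^2=Q$. Then
$\bar y=(rh/Q)\bar s$ satisfies \eqref{eq:half} and has norm $rh/\sqrt Q$. If $K$ is
not a clique, then $\|\bar s\|^2\leq Q-2$, and summing \eqref{eq:half} gives
$rh\leq\langle\bar y,\bar s\rangle\leq\|\bar y\|\sqrt{Q-2}$. The reduction is
therefore correct with $\ell=rh/\rho$, for any positive rational $\rho$ such that
$Q-2<\rho^2\leq Q$. We take $\rho=\lfloor Q^{3/2}\rfloor/Q$.
\end{proof}

\section{Final Remarks}\label{sec:final}

The \np-hardness of minimum sufficient reasons for $k$-NN depends only on properties
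(D1) and (D2) of the distance. The choice of distance matters for the finer results,
as the polynomial-time algorithms of~\cite{BKRSV} show; we have not revisited those
algorithms. Table~\ref{tab:summary} lists the lower bounds proved here. Our arguments
leave two questions open.
\begin{itemize}
\item What is the exact complexity of
{\sc $k$-Minimum Sufficient Reason}$(\mathbb R,D_p)$ for $p\geq3$?
\item For $k=1$, can minimum sufficient reasons be approximated within a logarithmic
factor, as hitting sets can?
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Problem} & \textbf{Setting} & \textbf{Hard for} & \textbf{In \cite{BKRSV}} & \textbf{Here}\\
\midrule
Minimum Sufficient Reason & $D_H$, all $D_p$; $k\geq1$ & \np & Thm.~1 (via 7--9) & Thm.~\ref{thm:main}\\
 & $D_H$; $k\geq3$ & $\Sigma_2^p$ & Thm.~8 & Thm.~\ref{thm:sigma}\\
 & $D_1$; $k\geq3$ & $\Sigma_2^p$ & open & Thm.~\ref{thm:sigma}\\
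Check Sufficient Reason & $D_H$, $D_1$; $k\geq3$ & \conp & Thms.~7, 5 & Thm.~\ref{thm:sigma}\\
Counterfactual & $D_H$, $D_1$; $k\geq1$ & \np & Thms.~6, 4 & Thm.~\ref{thm:cf}\\
 & $D_2$; parameter $k$ & W[1] & Thm.~3 & Thm.~\ref{thm:w1}\\
\bottomrule
\end{tabular}
\caption{Lower bounds for explaining $k$-NN classifiers, with $k$ odd.}
\label{tab:summary}
\end{table}

\end{document}
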